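\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}

\title{A Short Proof that Sheaf Diffusion\\ Computes the Forward Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bosca and Ghrist that the sheaf
heat equation of a feedforward ReLU network converges exponentially to the
forward pass. Along every Filippov solution, sliding or not, the vector $r$
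of edge discrepancies satisfies $\dot r=-\alpha DD^Tr$ at almost every
time, where $D$ is a bounded matrix of determinant one. Exponential decay
follows directly, with no invariance principle, selection rule, or
classification of critical points. The same argument treats linear and
nonlinear output activations. It removes the genericity hypothesis on the
weights and the growth hypothesis on the output activation, and it gives an
exponential rate in the nonlinear case as well. For identity output we
recover the spectral rate of Bosca and Ghrist and show that it is attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

The forward pass of a neural network solves a system of equations, one per
computational step, by taking them in order. Sheaf diffusion~\cite{HG}
relaxes all of the equations at once, moving each intermediate quantity to
reduce its disagreement with its neighbors. Bosca and Ghrist~\cite{BG}
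showed that the two procedures give the same answer. Provided that no hidden
pre-activation vanishes in the forward pass, the diffusion converges to the
forward pass from every initial state. Their main theorem gives exponential
convergence for identity output~\cite[Theorem~4.1]{BG}. A companion theorem
gives convergence for a $C^1$ output activation of at most linear
growth~\cite[Theorem~4.2]{BG}.

The difficulty is that the vector field jumps when a pre-activation changes
sign, and a trajectory may slide along one or several of the switching
hyperplanes. The proof of the first theorem in~\cite{BG} calls on Gould's
theory of piecewise affine sheaves~\cite{Gould} for a selection rule, for
boundedness, and for convergence to generalized critical points. The proof
of the second uses Clarke subdifferentials, a nonsmooth LaSalle principle,
and an analysis of critical points on the switching hyperplanes.

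We follow the discrepancies instead of the state. The heat equation has the
form $\dot\omega=-\alpha D^Tr$, where $r$ lists the edge discrepancies and
$D$ is a unitriangular matrix containing the weights and the ReLU slopes.
During sliding, some slopes take unknown values in $[0,1]$. These values
never have to be found. They do not affect $\det D=1$
(Lemma~\ref{lem:triangular}), and in the product $D\dot\omega$ they multiply
velocities that are zero (Lemma~\ref{lem:chain}). Hence
$\dot r=D\dot\omega$, and
\[
  \frac{d}{dt}\|r\|^2=-2\alpha\|D^Tr\|^2\le-2\alpha\sigma^2\|r\|^2
\]
for some $\sigma>0$. This proves both theorems (Theorem~\ref{thm:main}) and
strengthens them in three ways.
\begin{enumerate}
\item \emph{Arbitrary weights.} The forward pass may lie on any number of
  switching hyperplanes.
\item \emph{Arbitrary smooth output.} Convergence is exponential for every
  $C^1$ output activation, whatever its growth.
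\item \emph{Arbitrary selection.} The exponential bound holds from time zero
  for every Filippov solution, however it leaves a switching hyperplane.
\end{enumerate}

The ingredients have precedents. Unitriangularity for $0/1$ slopes is the
central observation of~\cite[Lemma~3.2]{BG}; we reprove what we need of it.
Deducing exponential convergence from a gradient inequality is the method of
Polyak~\cite{Polyak}. The closest earlier argument is that of Gonzalez,
Kozachkov, Zoltowski, Clarkson and
Linderman~\cite[Proposition~1 and Theorem~2]{GKZCL}, who derive such an
inequality for the squared residual of a differentiable recursion from its
block bidiagonal Jacobian. They apply it to Gauss--Newton iteration rather
than to a discontinuous flow. Recovering states from discrepancies by
forward substitution is used in predictive coding by Goemaere et
al.~\cite{GOBD}.

The almost-everywhere chain rule for the positive part is
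classical~\cite[\S7.4]{GT} and was applied to ReLU networks by Berner et
al.~\cite{BEGJ}. The principle that a chain rule along curves gives descent
for nonsmooth gradient flows is developed in great generality by Davis et
al.~\cite{DDKL} and by Bolte and Pauwels~\cite{BP}. The case needed here
requires only that a derivative vanishes at a minimum. Our contribution is
to observe that these elementary facts replace the whole convergence
analysis of~\cite{BG}. Beyond calculus and linear algebra we quote one
result, the basic existence theorem for differential inclusions, and it
plays no part in the estimates.

Section~\ref{sec:background} states the dynamics.
Section~\ref{sec:discrepancy} proves the two lemmas, and
Section~\ref{sec:convergence} deduces convergence and identifies the rate.
Section~\ref{sec:extensions} records two by-products, and
Section~\ref{sec:discussion} describes the limits of the argument.

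\section{Background}\label{sec:background}

We write the system of~\cite{BG} in coordinates, so that no knowledge of
sheaves is required. Vector norms are Euclidean and matrix norms are
operator norms.

\subsection{Feedforward ReLU Networks}

A network with $k$ hidden layers is a composition of $m=2k+2$ maps,
\[
  f_{2\ell-1}(a)=W^{(\ell)}a+b^{(\ell)}\quad(1\le\ell\le k+1),\qquad
  f_{2\ell}=\relu\quad(1\le\ell\le k),\qquad f_{2k+2}=\phi .
\]
Here $\relu(z)=\max(z,0)$ coordinatewise, and the output activation $\phi$
is any $C^1$ map of the output space to itself. A \emph{state} assigns an
arbitrary value to each intermediate quantity:
\[
  \omega=(\omega_1,\dots,\omega_m)
  =\bigl(z^{(1)},a^{(1)},\dots,z^{(k)},a^{(k)},z^{(k+1)},\hat y\bigr)
  \in\R^N .
\]
The input $\omega_0=\mathbf x$ is held fixed. The \emph{forward pass} is the
state $\omega^*$ given by $\omega_i^*=f_i(\omega_{i-1}^*)$, starting from
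$\omega_0^*=\mathbf x$.

\begin{remark}[Reduced system]
For $\phi=\id$, Bosca and Ghrist also use the system with $\hat y$
eliminated~\cite[Remark~3.3]{BG}. This amounts to deleting the last map and
taking $m=2k+1$. Everything in
Sections~\ref{sec:background}--\ref{sec:convergence} applies to either
version.
\end{remark}

\subsection{Sheaf Diffusion and Its Solutions}

The neural sheaf lives on a path whose $i$th vertex carries $\omega_i$. Its
coboundary assigns to the $i$th edge the \emph{discrepancy}
\begin{equation}\label{eq:r}
  r_i(\omega)=\omega_i-f_i(\omega_{i-1}),\qquad
  r=(r_1,\dots,r_m)\colon\R^N\to\R^N .
\end{equation}
The \emph{sheaf heat equation} with rate $\alpha>0$ is
\begin{equation}\label{eq:heat}
  \dot\omega=-\alpha D^Tr(\omega),\qquad
  D=\begin{pmatrix}
    I\\ -J_2&I\\ &\ddots&\ddots\\ &&-J_m&I
  \end{pmatrix},
\end{equation}
where $J_{2\ell-1}=W^{(\ell)}$, the block $J_{2k+2}$ is the Jacobian
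$J_\phi(z^{(k+1)})$, and $J_{2\ell}$ for $\ell\le k$ is the diagonal matrix
of ReLU \emph{slopes}: its $j$th entry is $1$ if $z_j^{(\ell)}\ge0$ and $0$
otherwise.

To match this with~\cite[Eq.~(18)]{BG}, note that the field there is
$-\alpha\,\delta_\Omega^T\delta\overline\omega$, where the coboundary
$\delta\overline\omega$ is $r(\omega)$ and the restricted coboundary
$\delta_\Omega$ is $D$. The constant coordinates that carry the biases
in~\cite{BG} have been absorbed into the maps $f_i$. For nonlinear $\phi$,
the last two block rows of the equation in~\eqref{eq:heat} are the output
dynamics of~\cite[\S4.2]{BG}.

Since the field is discontinuous, solutions are understood in the sense of
Filippov, as in~\cite{BG}. Here this takes a concrete form.

\begin{definition}\label{def:solution}
A matrix $D$ as in~\eqref{eq:heat} is \emph{admissible at $\omega$} if the
slope of each hidden neuron is $1$ when its pre-activation is positive, $0$
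when it is negative, and any number in $[0,1]$ when it is zero. A
\emph{solution} is a locally absolutely continuous curve $\omega(t)$ such
that, for almost every $t$,
\[
  \dot\omega\in F(\omega)
  :=\{-\alpha D^Tr(\omega): D\text{ admissible at }\omega\}.
\]
\end{definition}

The vector $D^Tr(\omega)$ is affine in the slopes, and each $0/1$ choice of
the undetermined slopes occurs in an activation region adjacent to $\omega$.
So $F(\omega)$ is the convex hull of the limiting values of the field at
$\omega$, which is Filippov's set. The map $F$ is locally bounded. Its graph
is closed, because $r$ is continuous and admissibility passes to limits. The
following analogue of Peano's theorem therefore applies.

\begin{theorem}[Existence and continuation {\cite[\S7]{Filippov}}]
\label{thm:existence}
Let $F$ be a locally bounded set-valued map on $\R^N$ with closed graph and
nonempty convex values. Then $\dot\omega\in F(\omega)$ has a local solution
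from every initial point. Every solution extends to a maximal one, which is
defined on $[0,\infty)$ if it is bounded.
\end{theorem}

\begin{remark}[Selection rules]
Solutions need not be unique. Bosca and Ghrist single one out by a rule that
chooses among the Filippov velocities. We prove convergence for all
solutions, and so for theirs, without using any property of the rule.
\end{remark}

\section{The Discrepancy Map}\label{sec:discrepancy}

We need two facts about $r$. The first comes from the order of the layers
and the second from the shape of the ReLU.

\begin{lemma}[Triangular structure]\label{lem:triangular}
The only zero of $r$ is $\omega^*$. For each $c\ge0$ the set
$K_c=\{\omega:\|r(\omega)\|\le c\}$ is bounded, and there are $\sigma,M>0$
such that every $D$ admissible at a point of $K_c$ satisfies
\begin{equation}\label{eq:bounds}
  \sigma\|v\|\le\|D^Tv\|\le M\|v\|\qquad(v\in\R^N).
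\end{equation}
\end{lemma}

\begin{proof}
Both of the first two claims follow by induction on $i$ from
$\omega_i=f_i(\omega_{i-1})+r_i$, since each $f_i$ is continuous. The slopes
lie in $[0,1]$ and $J_\phi$ is bounded on $K_c$, so $\|D\|\le M$ for
some~$M$. The $N$ singular values of $D$ are at most $M$ and have product
$\det D=1$. Each is therefore at least $\sigma=M^{1-N}$.
\end{proof}

\begin{lemma}[Chain rule]\label{lem:chain}
If $\omega(t)$ is locally absolutely continuous, then so is $r(\omega(t))$,
and for almost every $t$,
\[
  \frac{d}{dt}\,r(\omega(t))=D\,\dot\omega(t)
  \qquad\text{for every $D$ admissible at $\omega(t)$.}
\]
\end{lemma}

\begin{proof}
Each $f_i$ is locally Lipschitz, so the curves $\omega_i$ and
$f_i(\omega_{i-1})$ are locally absolutely continuous. Almost every $t$ is
an interior time at which they are all differentiable; fix such a $t$. For
the affine maps and for $\phi$, the claim is the ordinary chain rule. For a
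hidden neuron with pre-activation $z$ and admissible slope $s$, we must show
that $\frac{d}{dt}\relu(z)=s\dot z$. This is clear if $z(t)\ne0$. If
$z(t)=0$, the nonnegative functions $\relu(z)$ and $\relu(z)-z$ vanish at
$t$, so both have derivative zero there. Then $\dot z(t)=0$ as well, and the
claim reads $0=s\cdot0$.
\end{proof}

\section{Convergence Analysis}\label{sec:convergence}

We first prove convergence for every output activation, and then identify
the rate for identity output.

\subsection{Convergence to the Forward Pass}

\begin{theorem}[Exponential convergence]\label{thm:main}
Take a ReLU network with arbitrary weights, biases and input, and any $C^1$
output activation. The heat equation~\eqref{eq:heat} has a solution from
every initial state. Every solution extends to $[0,\infty)$ and satisfies
\[
  \|r(\omega(t))\|\le c\,e^{-\alpha\sigma^2t},\qquad
  \|\omega(t)-\omega^*\|\le\frac{Mc}{\sigma^2}\,e^{-\alpha\sigma^2t}
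  \qquad(t\ge0),
\]
where $c=\|r(\omega(0))\|$ and $\sigma,M>0$ are any constants for
which~\eqref{eq:bounds} holds on $K_c$. In particular, the forward pass
$\omega^*$ is the unique equilibrium.
\end{theorem}

\begin{proof}
Let $\omega(t)$ be any maximal solution (Theorem~\ref{thm:existence}), and
write $r=r(\omega(t))$. At almost every time, $\dot\omega=-\alpha D^Tr$ for
some admissible $D$. Applying Lemma~\ref{lem:chain} to this same $D$ gives
\begin{equation}\label{eq:dissipation}
  \frac{d}{dt}\|r\|^2=2\,r^TD\dot\omega=-2\alpha\|D^Tr\|^2 .
\end{equation}
Thus $\|r\|$ does not increase. The solution stays in the bounded set $K_c$
and so exists for all time. By~\eqref{eq:bounds}
and~\eqref{eq:dissipation}, the locally absolutely continuous function
$e^{2\alpha\sigma^2t}\|r\|^2$ has nonpositive derivative almost everywhere.
This is the first estimate.

It follows that $\|\dot\omega\|\le\alpha Mc\,e^{-\alpha\sigma^2t}$ almost
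everywhere, so $\omega(t)$ has a limit. The limit is a zero of $r$ and hence
equals $\omega^*$. Integrating the bound on $\|\dot\omega\|$ over
$[t,\infty)$ gives the second estimate.
\end{proof}

This completes the proof of Theorems~4.1 and~4.2 of~\cite{BG}. When $J_\phi$
is bounded, as for the identity, sigmoid, tanh and softmax, the proof of
Lemma~\ref{lem:triangular} gives constants $\sigma$ and $M$ that do not
depend on the initial state, the input, or the biases.

\subsection{The Rate for Identity Output}

The proof of~\cite[Theorem~4.1]{BG} also names a global rate and an eventual
rate. We recover both. Let $\phi=\id$. For an activation pattern $R$, that
is, a $0/1$ choice of all slopes, let $D_R$ be the corresponding matrix and
let $L_R=D_R^TD_R$ be the restricted Laplacian. Put
\[
  \mu=\min_R\lambda_{\min}(L_R),\qquad
  \mu_*=\min\{\lambda_{\min}(L_R):D_R\text{ admissible at }\omega^*\}.
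\]
In the generic case the second minimum is over a single pattern.

\begin{proposition}[Spectral rate]\label{prop:rate}
For $\phi=\id$, Theorem~\ref{thm:main} holds with $\sigma^2=\mu$, and every
solution satisfies $\|\omega(t)-\omega^*\|=O(e^{-\alpha\mu_*t})$.
\end{proposition}

\begin{proof}
The matrix $D^{-1}$ is block unitriangular, with $(i,j)$ block
$J_iJ_{i-1}\cdots J_{j+1}$ for $i>j$. It is affine in each slope separately,
so $\|D^{-1}\|$ is convex in each slope. We can therefore move the slopes to
$0$ or $1$, one at a time, without decreasing this norm. Hence
$\|D^{-1}\|\le\max_R\|D_R^{-1}\|=\mu^{-1/2}$, which is the lower bound
in~\eqref{eq:bounds} with $\sigma^2=\mu$.

Since $\omega(t)\to\omega^*$, after some time every matrix admissible at
$\omega(t)$ is admissible at $\omega^*$. From then on only the slopes
undetermined at $\omega^*$ need to be moved, and the same estimates hold
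with $\mu_*$ in place of $\mu$.
\end{proof}

\begin{remark}[Sharpness]
For given weights, no rate larger than $\alpha\mu$ is valid for all biases.
Take a pattern $R$ attaining $\mu$. Choose the biases layer by layer so that
each hidden pre-activation of $\omega^*$ is $1$ or $-1$ according as its
slope in $R$ is $1$ or $0$. Near $\omega^*$ the heat equation is then
$\dot\omega=-\alpha L_R(\omega-\omega^*)$. It has the solution
$\omega^*+e^{-\alpha\mu t}v$ for any sufficiently small eigenvector $v$ of
$L_R$ with eigenvalue $\mu$.
\end{remark}

\section{Extensions}\label{sec:extensions}

The same computation bears on two questions raised in~\cite{BG}.

\subsection{Skip Connections}

Replace each affine step by any $C^1$ function
$f_i(\omega_0,\dots,\omega_{i-1})$ of all the earlier quantities, as in a
residual network. The $i$th block row of $D$ then contains the blocks
$-\partial f_i/\partial\omega_j$ for $1\le j<i$, so $D$ is still
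unitriangular. Lemmas~\ref{lem:triangular} and~\ref{lem:chain} and
Theorem~\ref{thm:main} hold with the same proofs. In this encoding a skip
connection enters the discrepancy of the quantity that receives it. This
differs from the encoding considered in~\cite[\S7]{BG}, where it becomes a
separate edge and the restricted coboundary is no longer square.

\subsection{Dissipation During Training}

In the training dynamics of~\cite[\S5.2]{BG} with squared-error loss, the
output is pinned and the vector $\theta$ of weights and biases evolves with
the state:
\[
  \dot\omega=-\alpha PD^Tr,\qquad \dot\theta=-\beta G^Tr .
\]
Here $P$ is the projection onto the unpinned coordinates, $D$ is admissible
for the current state and weights, $G=\partial r/\partial\theta$, and
$\beta>0$. The parameters enter only the affine steps, which are jointly
smooth in $(\omega,\theta)$. The proof of Lemma~\ref{lem:chain} therefore
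gives $\dot r=D\dot\omega+G\dot\theta$, and so, almost everywhere,
\[
  \frac{d}{dt}\,\frac12\|r\|^2
  =-\alpha\|PD^Tr\|^2-\beta\|G^Tr\|^2
  =-\frac1\alpha\|\dot\omega\|^2-\frac1\beta\|\dot\theta\|^2 .
\]
Thus the energy is nonincreasing during sliding in the coupled system, a
point left open in~\cite[\S5.3]{BG}. For the usual output activations this
also follows from the general chain rule in~\cite{DDKL}.

\section{Discussion}\label{sec:discussion}

Convergence to the forward pass rests on two properties of the admissible
matrices: each is invertible, and each differentiates $r$ correctly along
curves. The number of switches and the geometry of the sliding set play no
role. The argument has two limits.
\begin{enumerate}[leftmargin=2em]
\item \emph{Additional pins.} Pinning hidden or output coordinates replaces
  $D^T$ by the singular matrix $PD^T$. Dissipation survives, but the lower
  bound in~\eqref{eq:bounds} does not. We make no claim that pinned or
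  training dynamics reach zero discrepancy.
\item \emph{Discrete time.} Lemma~\ref{lem:chain} discards a set of times of
  measure zero, whereas an Euler step can cross a switching hyperplane with
  the wrong slope. Like the theorems of~\cite{BG}, Theorem~\ref{thm:main}
  concerns the flow, and its discretization needs a separate analysis.
\end{enumerate}

\end{document}
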